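# Virtual arc consistency by siphons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Valued Constraint Satisfaction Problem whose costs are non-negative rationals or infinite, are added with or without a ceiling, and whose constant term is finite. Cooper, de Givry, Sanchez, Schiex, Zytnicki and Werner proved that soft arc consistency operations can increase this constant term exactly when arc consistency wipes out a domain in the network of zero-cost tuples.

We give a short, self-contained proof of this theorem, for cost functions of any arity. Each operation takes cost from one set of tuples and gives it to another. A non-empty arc consistent subnetwork corresponds to a set of tuples which cannot be given cost without giving some up, known in Petri net theory as a *siphon*. Each direction of the theorem then follows by examining a single operation.

*Keywords:* valued constraint satisfaction problem, soft arc consistency, virtual arc consistency, siphon

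## 1. Introduction

A Valued Constraint Satisfaction Problem (VCSP) asks for the minimum of a sum of local cost functions. Since costs are non-negative, the constant term $c_\varnothing$ is a lower bound on this minimum. Soft arc consistency operations try to raise it by moving costs between functions.

The theorem on which Virtual Arc Consistency rests [3, Theorem 7.3] (see also [2]) says when this is possible. The bound of a problem $P$ can be raised if and only if arc consistency refutes the classical CSP $\mathrm{Bool}(P)$ formed by the zero-cost tuples of $P$. This is the result of [3] that we reprove, with no additional hypothesis. The separate linear programming results of [3] are not considered here.

The original proof is a simulation in two directions. It recodes $\mathrm{Bool}(P)$ over a second valuation structure, translates sequences of operations from each problem to the other, and compares the resulting runs by induction. The same replay of propagation is still used to explain the theorem [9]. The Augmenting DAG algorithm of Koval and Schlesinger (reviewed in [10]) and its generalizations [5, 6] also work from the propagation history. Analogous theorems for block-coordinate methods, with finite costs and ordinary addition, are due to Kolmogorov [8, Theorem 5], who uses linear programming duality, and to Werner and Průša [11], who use the faces of a convex set.

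Our proof needs no simulation, propagation history or convex analysis. It starts from the observation that the three basic operations match, one for one, the three conditions defining a non-empty arc consistent subnetwork. These conditions thereby merge into one, which says exactly that cost cannot enter.

The remaining ingredients are borrowed. Treating values and tuples alike in arc consistency belongs to Schlesinger's approach [10]. Moving only part of a cost, so as to create no new zero, is done in [3], and the resulting loss of zeros corresponds to the growing chain of faces in [11, Theorem 14]. That empty siphons are the only obstacle to firing in a continuous Petri net is shown in [7] (see [1, Proposition 3.2]). Our contribution is the identification of siphons with arc consistency, which we have not seen elsewhere, and the proof it yields. None of the cited results is used in that proof.

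Section 2 defines VCSPs and Section 3 describes the operations. The theorem is proved in Section 4. Section 5 compares the proof with earlier ones and extends it to more general local operations.

## 2. Valued constraint satisfaction

Fix a ceiling $m$, which is a positive integer or $\infty$. A *cost* is either a rational number in $[0,m)$ or $\infty$. We put $\alpha\oplus\beta=\alpha+\beta$ if this sum is less than $m$, and $\alpha\oplus\beta=\infty$ otherwise. We put $\alpha\ominus\beta=\alpha-\beta$ for finite $\alpha\geq\beta$, and $\infty\ominus\beta=\infty$ for every $\beta$. This covers both valuation structures of the original theorem, $\overline{\mathbb{Q}}^+$ (when $m=\infty$) and $\overline{\mathbb{Q}}_m$.

**Definition 2.1.** *A VCSP $P$ consists of variables $X=\{1,\dots,n\}$ with finite domains $d_i$, a set $C$ of subsets of $X$ called scopes, and for each $S\in C$ a function $c_S$ giving a cost to every tuple $t\in\ell(S)=\prod_{i\in S}d_i$. The cost of an assignment $x\in\ell(X)$ is $\bigoplus_{S\in C}c_S(x[S])$, where $x[S]$ is the restriction of $x$ to $S$.*

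As in [3], $C$ contains the empty scope and all singletons, and $c_i$ stands for $c_{\{i\}}$.

**Notation:** An *entry* is a pair $(S,t)$ with $S\in C$ and $t\in\ell(S)$. Its cost is $c_S(t)$. Unary entries are written $(i,a)$. The one entry with empty scope is written $*$, and its cost is $c_\varnothing$. We let
$$Z(P)=\{*\}\cup\{(S,t): c_S(t)=0\}.$$

## 3. Soft arc consistency operations

There are three basic soft arc consistency operations [4], given as procedures in [3, Algorithm 1]. Each is described by two disjoint sets of entries, its *source* and its *target*. In the first two rows below, $S\in C$, $|S|>1$, $i\in S$ and $a\in d_i$.

| Operation | Source | Target |
|---|---|---|
| Project$(S,i,a,\alpha)$ | $\{(S,t):t_i=a\}$ | $\{(i,a)\}$ |
| Extend$(i,a,S,\alpha)$ | $\{(i,a)\}$ | $\{(S,t):t_i=a\}$ |
| UnaryProject$(i,\alpha)$ | $\{(i,a):a\in d_i\}$ | $\{*\}$ |

The weight $\alpha$ can be any cost which is at most every cost in the source. The operation replaces each source cost $\gamma$ by $\gamma\ominus\alpha$ and each target cost $\gamma$ by $\gamma\oplus\alpha$. Note that $*$ lies in no source.

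Before moving $\alpha$, two of the operations perform a *saturation* step:

- Extend sets $c_S(t)$ to $\infty$ for each target entry with $c_\varnothing\oplus c_S(t)\oplus\bigoplus_{j\in S}c_j(t_j)=\infty$.
- UnaryProject sets $c_i(a)$ to $\infty$ for each source entry with $c_\varnothing\oplus c_i(a)=\infty$.

In [3] this step is written $\gamma\leftarrow(\gamma\oplus\beta)\ominus\beta$, which gives $\infty$ if $\gamma\oplus\beta=\infty$ and leaves $\gamma$ unchanged otherwise.

**Definition 3.1.** *A set $K$ of entries is a* siphon *if, whenever the target of an operation meets $K$, so does its source.*

This definition refers only to the table, and not to the costs.

## 4. Virtual arc consistency

The CSP $\mathrm{Bool}(P)$ has one constraint for each non-empty $S\in C$, allowing the tuples $t$ with $c_S(t)=0$. Subdomains $d'_i\subseteq d_i$ are *(generalized) arc consistent* for $\mathrm{Bool}(P)$ if, for all $S\in C$, $i\in S$ and $a\in d'_i$, some $t\in\prod_{j\in S}d'_j$ has $t_i=a$ and $c_S(t)=0$. In particular, $c_i$ vanishes on $d'_i$.

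Such families of subdomains are closed under componentwise union. The largest is the *arc consistency closure* of $\mathrm{Bool}(P)$, and it is called *empty* if one of its domains is empty.

**Definition 4.1** (Cooper et al. [3]). *$P$ is* virtual arc consistent *(VAC) if this closure is not empty, that is, if $\mathrm{Bool}(P)$ has an arc consistent family of non-empty subdomains.*

The following lemma restates this definition in terms of the table.

**Lemma 4.2.** *$P$ is VAC if and only if there is a siphon $K$ with $*\in K\subseteq Z(P)$.*

**Proof:** Reading the table row by row, a set $K$ containing $*$ is a siphon exactly when the following hold (for all $S\in C$ with $|S|>1$):

- (a) if $(i,a)\in K$ and $i\in S$, then some $(S,t)\in K$ has $t_i=a$;
- (b) if $(S,t)\in K$, then $(i,t_i)\in K$ for all $i\in S$;
- (c) every variable $i$ has some $(i,a)\in K$.

If such a set lies in $Z(P)$, then the subdomains $d'_i=\{a:(i,a)\in K\}$ are arc consistent by (a) and (b), and non-empty by (c). Conversely, given non-empty arc consistent subdomains $d'_i$, let $K$ consist of $*$ and all zero-cost entries $(S,t)$ with $t\in\prod_{j\in S}d'_j$. Then $(i,a)\in K$ exactly when $a\in d'_i$, so (a), (b) and (c) hold. ∎

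**Theorem 4.3** (Cooper et al. [3, Theorem 7.3]). *Let $P$ be a VCSP over $\overline{\mathbb{Q}}^+$ or $\overline{\mathbb{Q}}_m$ with $c_\varnothing<\infty$. Some sequence of* Project, Extend *and* UnaryProject *operations increases $c_\varnothing$ if and only if $P$ is not VAC.*

**Proof:** $\Rightarrow$: Suppose that $P$ is VAC. Take a siphon $K$ with $*\in K\subseteq Z(P)$ and apply any operation. Saturation spares $K$, since by (b) the sum tested at an entry of $K$ equals $c_\varnothing<\infty$. If the source meets $K$, then it contains a zero cost and so $\alpha=0$. If the source misses $K$, then so does the target. In both cases no cost in $K$ changes. The same $K$ therefore serves for the next operation, and $c_\varnothing$, the cost of $*\in K$, never changes.

$\Leftarrow$: Suppose that $P$ is not VAC. By Lemma 4.2, $Z(P)$ is not a siphon, so some operation has a target meeting $Z(P)$ and a source missing it. Its source costs are all positive, so we can apply it with a rational $\alpha\in(0,m)$ smaller than all of them. If $c_\varnothing$ increases, we are done. Otherwise, as $c_\varnothing$ is finite, the target meets $Z(P)$ in an entry other than $*$, whose cost goes from zero to positive. No new zero appears, since source costs stay positive and no other cost decreases. Hence the new problem $P'$ has $Z(P')\subsetneq Z(P)$. By Lemma 4.2, $P'$ is not VAC either, and we conclude by induction on $|Z(P)|$. ∎

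As an example, take $m=\infty$ and two variables with domain $\{a,b\}$. Let $c_1(a)=c_2(b)=1$ and let all other costs, including those of $c_{12}$, be zero. The siphon $\{*,\,(1,b),\,(2,a),\,(\{1,2\},(b,a))\}$ shows that $c_\varnothing$ cannot increase. If we also set $c_{12}(b,a)=1$, the problem is no longer VAC. Then Extend$(1,a,\{1,2\},\frac12)$ and Project$(\{1,2\},2,a,\frac14)$ each remove zeros without creating any, and UnaryProject$(2,\frac18)$ increases $c_\varnothing$.

## 5. Discussion

### 5.1. Comparison with earlier proofs

The proof in [3] has three components:

1. a correspondence between classical propagation and soft operations over a Boolean valuation structure;
2. a translation of sequences on $P$ into Boolean sequences, with an induction showing that the Boolean run dominates the original one;
3. a reverse translation with weights $\delta/2^i$, where $\delta$ is the least positive cost, which maintains both a lower bound on all positive costs and the agreement of the two runs.

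Here Lemma 4.2 takes the place of the first component, and neither translation is needed. There is no second run to keep in step. No schedule of weights is required, because each weight is chosen when it is used. Unrolling our induction still gives a sequence of the kind built in [3], so the gain is in the proof and not in the algorithm.

The arguments of [8, 11] are set in a real vector space, so infinite costs and the ceiling would need separate treatment. Here they are handled by the one sentence on saturation and by taking $\alpha<m$.

### 5.2. Beyond the basic operations

The proof in [3], like ours, deals with the three basic operations. However, [3, Definition 3.3] gives the name *soft arc consistency operation* to a wider class of transformations, and the theorem extends to them as follows.

**Definition 5.1.** *Let $F\subseteq C$ contain at most one scope of size greater than 1. A* local replacement *on $F$ replaces the functions $c_S$ $(S\in F)$ by cost functions on the same scopes, preserving $\bigoplus_{S\in F}c_S(x[S])$ for every assignment $x$.*

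**Proposition 5.2.** *Theorem 4.3 remains true if the sequence may also contain local replacements which do not decrease $c_\varnothing$.*

**Proof:** It suffices to show that such a replacement changes no cost in a siphon $K$ with $*\in K\subseteq Z(P)$. We can assume that $\varnothing\in F$, since adding an unchanged function to $F$ preserves the condition of Definition 5.1.

Let $e\in K$ have its scope in $F$. We extend $e$ to an assignment $x$ such that $(S,x[S])\in K$ for all $S\in F$. If $F$ has a scope of size greater than 1, choose an entry of $K$ on that scope which agrees with $e$. This is either $e$ itself or is supplied by (a) and (c), and its values lie in $K$ by (b). Assign the remaining variables using (c).

The cost of $x$ over $F$ is $c_\varnothing<\infty$ before the replacement, and hence also after it. A finite $\oplus$-sum is an ordinary sum of non-negative terms, and the constant term has not decreased. So the constant term is unchanged and all other terms are still zero. In particular, the cost of $e$ is unchanged. ∎

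A related statement for finite costs and tree-structured updates is proved by duality in [8, Proposition 6].

The condition on $c_\varnothing$ cannot be dropped. The instance over $\overline{\mathbb{Q}}^+$ in [3, Figure 3] is VAC, yet its bound can be raised by 1 if one unary cost is allowed to fall temporarily to $-1$. If we start that instance with $c_\varnothing=1$, a local replacement can lend this unit to the unary function concerned. The same sequence is then valid, and a final UnaryProject recovers the loan, giving $c_\varnothing=2$.

## 6. Conclusion

A VCSP with a finite constant term is virtual arc consistent exactly when that term lies in a siphon whose other entries all have cost zero. If there is such a siphon, no basic operation can change its costs. If there is none, some operation either increases the constant term or removes a zero without creating one. These two facts prove the characterization of [3] for all arities, with infinite costs and with a ceiling.
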